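# Quasi-factorization of Relative Entropy with the Second Eigenvalue as Mixing Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard route to quasi-factorization writes an average of conditional expectations as a convex combination containing the expectation onto their intersection. We ask whether the weight in this combination can be replaced by the second eigenvalue of the average, even when no such combination exists. In finite dimensions it can. The resulting inequality contains no dimension or index, allows auxiliary systems, and has equality cases for every value of the eigenvalue. A version for channels compatible with a faithful conditional expectation converts variance contraction to entropy contraction with the optimal leading constant. We then show that two trace-preserving conditional expectations satisfy strong subadditivity up to a factor tending to one when their cosine tends to zero and their overlap constant is subpolynomial in the inverse cosine. Consequently, for a fixed number $J\ge2$ of Haar random bases, the best coefficient in the multiplicative uncertainty relation with quantum memory tends to $J/2$ in probability as the dimension grows.

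## I. Introduction

The variance that a process destroys is governed by an eigenvalue. The relative entropy that it destroys is much harder to estimate. Conversions from the first to the second usually cost an unspecified constant and a function of the dimension. This paper gives a conversion that costs neither.

Let $\mathcal E_1,\dots,\mathcal E_J$ be conditional expectations, let $\mathcal E$ be the expectation onto the intersection of their ranges, and let a lower star denote the action on densities. A *quasi-factorization* inequality has the form
$$\sum_j \alpha_j D(\rho\|\mathcal E_{j*}\rho)\ \ge\ D(\rho\|\mathcal E_*\rho).$$
It is *complete* if it survives extension by any finite-dimensional auxiliary system. For two commuting expectations one may take $\alpha_1=\alpha_2=1$, which is strong subadditivity in Petz's form [2]. The general notion is due to Cesi [3] in the classical setting and was developed for quantum systems in [1, 4, 5].

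LaRacuente [1] derives such inequalities from convex decompositions. In the simplest case, suppose that $\sum_jp_j\mathcal E_{j*}=(1-\zeta)\mathcal E_*+\zeta\Phi$ for a channel $\Phi$, and that $\mathcal E_*\rho$ is the complete mixture. Convexity and the majorization principle of [1, Proposition II.2] then give
$$\sum_jp_jD(\rho\|\mathcal E_{j*}\rho)\ \ge\ D\big(\rho\,\|\,(1-\zeta)\mathcal E_*\rho+\zeta\rho\big).\tag{1}$$
Up to normalization, the right side is Audenaert's telescopic relative entropy [9]. The hypothesis is restrictive: for the edge expectations of any graph that is not complete, it forces $\zeta=1$. The second eigenvalue $\lambda$ of the average is at most $\zeta$ and can be far smaller. We ask:

> *Does (1) hold with $\lambda$ in place of $\zeta$, for a general fixed point algebra and with no convex decomposition available?*

We show that it does, and that no smaller function of $\lambda$ works.

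The closest earlier results are the following. Gao, Junge, LaRacuente and Li [6] bound entropy decay by a spectral gap over the logarithm of the index, assuming detailed balance. Gao and Guo [7] remove detailed balance. For a channel contracting variance by $\lambda$, with index $C$, they bound the entropy contraction coefficient by
$$\Big(1+\frac{c_0(1-\lambda)}{1+\ln C}\Big)^{-1},\qquad c_0=\frac{1-\ln2}{4}\approx0.077.\tag{2}$$
Gao and Wang [8] replace the index by a hyperboundedness constant. The proofs in [7, 8] already contain index-free lower bounds on entropy loss, by a reverse midpoint entropy and by a Hellinger distance. Those bounds never exceed a universal constant, while the right side of (1) recovers the full relative entropy as $\zeta\to0$.

For two subalgebras, the multiplicative constants in [1, 4, 5, 6] approach that of strong subadditivity when $\mathcal E_1\mathcal E_2$ approaches $\mathcal E$ in an order or $L_1\to L_\infty$ sense. Random measurement bases do not satisfy this condition.

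Two other precedents deserve credit. León and Perron [10] compare a classical chain with second eigenvalue $\lambda$ to $(1-\lambda)\mathcal E+\lambda\,\mathrm{id}$ in order to prove Hoeffding bounds. Sharp gap-over-logarithm estimates are also classical [11], and our claims of novelty concern the quantum and complete settings. Second, logarithms of mixtures such as that in (1) occur in one-shot covering bounds [12]. There they come from exact second-moment identities rather than from a spectral hypothesis.

### A. Primary Contributions

All algebras are finite-dimensional and all logarithms are natural. Throughout, $\mathcal E$ is a conditional expectation from $\mathcal M$ onto $\mathcal N$ that is faithful, meaning that $\mathcal E_*\omega=\omega$ for some positive definite density $\omega$. Norms of maps refer to the GNS norm $\|X\|_\omega^2=\operatorname{tr}(\omega X^\dagger X)$. For a density $\rho$ and $K\ge1$ we write
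$$\sigma=\mathcal E_*\rho,\qquad \rho_t=(1-t)\sigma+t\rho,\qquad \ell(K)=2+\ln(1+K).$$
The bound $\rho\le C\sigma$ always holds when $C$ is the Pimsner–Popa index, or its complete version in the presence of an auxiliary system. We denote von Neumann entropy by $H$, and the Jensen–Shannon divergence by
$$\mathrm{JS}(\rho,\eta)=H\big(\tfrac{\rho+\eta}2\big)-\tfrac12H(\rho)-\tfrac12H(\eta).$$

The spectral hypotheses below are unchanged by an auxiliary system (Lemma 2.3), so all the inequalities are complete. Order conditions on $\rho$ then refer to the joint density.

**Theorem 1.1 (Spectral Quasi-factorization).** *Let $\mathcal E_j$ be conditional expectations with $\mathcal E_j\mathcal E=\mathcal E\mathcal E_j=\mathcal E$, let $(p_j)$ be a probability vector, and let $\lambda=\|\sum_jp_j\mathcal E_j-\mathcal E\|$. For every density $\rho$,*
$$\sum_jp_jD(\rho\|\mathcal E_{j*}\rho)\ \ge\ D\big(\rho\,\|\,(1-\lambda)\mathcal E_*\rho+\lambda\rho\big).\tag{3}$$
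*For every $\lambda\in(0,1)$ there are examples in which the two sides are equal and positive.*

This is a special case of a statement about channels, which requires no detailed balance.

**Definition 1.2 (Variance Contraction).** Let $\Phi_j$ be channels with $\Phi_j\mathcal E_*=\mathcal E_*\Phi_j=\mathcal E_*$ and trace adjoints $\Phi_j^*$, and let $(p_j)$ be a probability vector. The family *contracts variance by* $\lambda\in(0,1]$ if for all $Y_1,\dots,Y_J\in\mathcal M$,
$$\Big\|\sum_jp_j(\Phi_j^*-\mathcal E)(Y_j)\Big\|_\omega^2\le\lambda\sum_jp_j\|Y_j\|_\omega^2.\tag{4}$$
For a single channel this says that $\|\Phi^*-\mathcal E\|^2\le\lambda$.

**Theorem 1.3 (From Variance to Entropy).** *Suppose that $(p_j,\Phi_j)$ contracts variance by $\lambda$. For a density $\rho$, let $D_0=D(\rho\|\sigma)$ and $D_1=\sum_jp_jD(\Phi_j\rho\|\sigma)$. For every $\theta\in(0,1]$,*
$$D_0-D_1\ \ge\ D(\rho\|\rho_{\lambda\theta})-D(\rho\|\rho_\theta).\tag{5}$$
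*If $\Phi_j\rho\le K\sigma$ for all $j$, then also*
$$D_1\ \le\ \frac{\ell(K)}{\ell(K)+\ln(1/\lambda)}\,D_0.\tag{6}$$
*For every $\lambda\in(0,1)$, inequality (6) becomes false if $\ell(K)$ is replaced by $\ln K$.*

Taking $K=C$ improves (2) for all parameter values. The factor $c_0(1-\lambda)$ becomes $\ln(1/\lambda)$, and the remaining slack is an additive constant next to $\ln K$. Only the output has to satisfy the order bound, and the coefficient in (6) can tend to zero.

**Corollary 1.4 (Spectral Gaps).** *Let $g>0$, and let $\rho$ be a density with $\rho\le C\sigma$.*

*(a) Let $\mathcal E_j$ be as in Theorem 1.1 and $\alpha_j\ge0$. If $\sum_j\alpha_j\|X-\mathcal E_jX\|_\omega^2\ge g\|X-\mathcal EX\|_\omega^2$ for all $X$, then*
$$\sum_j\alpha_jD(\rho\|\mathcal E_{j*}\rho)\ \ge\ g\,\max\Big\{\frac{\mathrm{JS}(\rho,\sigma)}{\ln2},\ \frac{D(\rho\|\sigma)}{\ell(C)}\Big\}.$$
*Neither entry of the maximum can be multiplied by a universal constant greater than one.*

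*(b) Let $(\Phi^t)$ be a semigroup of channels with $\Phi^t\mathcal E_*=\mathcal E_*\Phi^t=\mathcal E_*$ and $\|(\Phi^t)^*-\mathcal E\|\le e^{-gt}$ for all $t\ge0$. Then*
$$D(\Phi^t\rho\|\sigma)\le e^{-2gt/\ell(C)}D(\rho\|\sigma).$$

With $C$ the complete index, the corresponding decay rates are $g/\ln(10C)$ in [6], under detailed balance, and $2c_0g/(1+\ln C)$ in [7].

The even average of two expectations, not both equal to $\mathcal E$, has $\lambda\ge1/2$. Theorem 1.1 alone therefore does not approach strong subadditivity. Combining (6) with a hypothesis testing argument does.

**Theorem 1.5 (Approach to Strong Subadditivity).** *Let $\mathcal E_1,\mathcal E_2$ be trace-preserving conditional expectations, and let $\mathcal E$ be the trace-preserving expectation onto the intersection of their ranges. Suppose that*
$$\|\mathcal E_1\mathcal E_2-\mathcal E\|^2\le\lambda\in(0,1),\qquad \mathcal E_1\mathcal E_2\le_{cp}K\mathcal E,$$
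*and put $\epsilon=\ell(K)/\ln(1/\lambda)$. For every density $\rho$,*
$$D(\rho\|\mathcal E_1\rho)+D(\rho\|\mathcal E_2\rho)\ \ge\ (1-12\epsilon^{1/3})\,D(\rho\|\mathcal E\rho).$$

Here $\le_{cp}$ means that the difference is completely positive. The index does not appear, no lower order bound is assumed, and the overlap constant $K$ may diverge. For $K\ge2$, a bound in terms of $K$ and $\lambda$ alone can approach one only if $\epsilon\to0$ (Example 3.3).

For $J$ Haar random bases, Adamczak, Bednorz, Bednorz and Godlewski [13] show that the best multiplicative uncertainty coefficient without memory is $J-1-o(1)$. They observe that quantum memory obstructs this value when $J\ge3$, and leave the matching lower bound for mixed states open [13, Section 8]. Theorem 1.5 determines the limit. Below, $X_j$ is the outcome of measuring system $A$ in the $j$th basis.

**Corollary 1.6 (Random Bases with Quantum Memory).** *Take $J\ge2$ independent Haar random bases of a system $A$ of dimension $d\ge2$, and let $\epsilon_d=4\ell(6\ln d)/\ln d$. With probability at least $1-9J/\sqrt d$, every density $\rho^{AB}$, with $B$ of any finite dimension, satisfies*
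$$\sum_{j=1}^J\big(H(X_j|B)-H(A|B)\big)\ \ge\ \frac J2\,(1-12\epsilon_d^{1/3})\,\big(\ln d-H(A|B)\big).$$
*No choice of $J$ bases admits a coefficient greater than $J/2$.*

Section II proves the inequalities of Theorem 1.3. Section III proves Theorem 1.1, Corollary 1.4 and Theorem 1.5, together with the optimality statements. Section IV treats random bases, graphs and expanders, and Section V lists open problems.

## II. Relative Entropy Along the Segment to the Fixed Point

We write $D(\rho\|\sigma)$ as the area under a profile, drawn on a logarithmic axis. We then show that the output profile of a channel lies below a translate of the input profile. The length of the translation is $\ln(1/\lambda)$.

**Remark 2.1.** It suffices to prove our inequalities for positive definite $\rho$. Mixing $\rho$ with a small amount of $\omega$ preserves the order hypotheses. Moreover, the index is finite, and $D(\rho\|\eta)$ is continuous on the pairs with $\rho\le c\eta$ for fixed $c$. We assume $\rho>0$ in the proofs, so that $\sigma>0$ and $\Phi_j\rho>0$.

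### A. The Telescopic Profile

For $\eta>0$ and Hermitian $x$, the inverse-weighted norm used in [1, 5] is
$$\|x\|_{\eta^{-1}}^2=\int_0^\infty\operatorname{tr}\big(x(\eta+r)^{-1}x(\eta+r)^{-1}\big)\,dr.$$
Following Lesniewski and Ruskai [14], we resolve it using forms that are linear in $\eta$. For $s\in[0,1]$, which we suppress in the notation, set
$$\mathsf M_\eta X=s\,\eta X+(1-s)X\eta,\qquad [X]_\eta^2=s\operatorname{tr}(\eta XX^\dagger)+(1-s)\operatorname{tr}(\eta X^\dagger X).$$
The operator $\mathsf M_\eta$ is positive definite for the Hilbert–Schmidt inner product, and $[X]_\eta^2$ is its quadratic form. Hence
$$q_\eta(x):=\langle x,\mathsf M_\eta^{-1}x\rangle=\max_X\big(2\operatorname{Re}\operatorname{tr}(xX)-[X]_\eta^2\big),\qquad \|x\|_{\eta^{-1}}^2=\int_0^1q_\eta(x)\,ds.\tag{7}$$
The second identity follows, in an eigenbasis of $\eta$, from
$$\int_0^1\frac{ds}{sa+(1-s)b}=\int_0^\infty\frac{dr}{(a+r)(b+r)}.$$
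By (7), $\|x\|_{\eta^{-1}}^2$ is non-increasing in $\eta$ for the Loewner order and homogeneous of degree $-1$ in $\eta$.

With $x=\rho-\sigma$, define
$$Q(t)=\|x\|_{\rho_t^{-1}}^2,\qquad \delta_\rho(t)=t(1-t)Q(t).$$
We call $\delta_\rho$ the *profile* of $\rho$.

**Lemma 2.2 (Profile Estimates).**

*(a) For $\theta\in[0,1]$, $\ D(\rho\|\rho_\theta)=\int_\theta^1\delta_\rho(t)\,\frac{dt}t$.*

*(b) If $\rho\le C\sigma$ and $t_0=1/(1+C)$, then*
$$D(\rho\|\sigma)\le2\delta_\rho(t_0)+\int_{t_0}^1\delta_\rho(t)\,\frac{dt}t\le\ell(C)\sup_t\delta_\rho(t).$$

*(c) If $\rho\le C\sigma$ with $C>1$, and $1/C\le\lambda\le1$, then*
$$D(\rho\|\rho_\lambda)\ge\frac{\ln(1/\lambda)-2}{\ln C}\,D(\rho\|\sigma).$$

*(d) $\mathrm{JS}(\rho,\sigma)\le(\ln2)\,\delta_\rho(1/2)$.*

*Proof.* (a) Use $\rho=\rho_t+(1-t)x$ and the resolvent formula for the derivative of the logarithm:
$$\frac d{dt}\operatorname{tr}(\rho\ln\rho_t)=\operatorname{tr}x+(1-t)Q(t)=(1-t)Q(t).$$
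Integrate from $\theta$ to $1$.

(b) By homogeneity, $\delta_\rho(t)/t=\|x\|^2_{\eta(t)^{-1}}$, where $\eta(t)=\sigma+\frac t{1-t}\rho$. Since
$$\eta(t_0)=\sigma+\rho/C\le2\sigma\le2\eta(t),$$
we have $\delta_\rho(t)/t\le2\delta_\rho(t_0)/t_0$. Apply this on $(0,t_0)$ in (a).

(c) The derivative of $\rho_t/(1+t(C-1))$ is a positive multiple of $\rho-C\sigma\le0$. Hence $(1+t(C-1))Q(t)$ is non-decreasing. Thus $(1-t)Q(t)$ is a non-decreasing multiple of $k(t)=\frac{1-t}{1+t(C-1)}$. Writing $w=1+\lambda(C-1)$, part (a) gives
$$D(\rho\|\rho_\lambda)\ge\frac{\int_\lambda^1k}{\int_0^1k}\,D(\rho\|\sigma)=\frac{C\ln(C/w)-C+w}{C\ln C-C+1}\,D(\rho\|\sigma).$$
The denominator is at most $C\ln C$. The numerator is non-negative, and it is at least $C(\ln(1/\lambda)-2)$ because $w\le2\lambda C$.

(d) The function $-H(\rho_t)$ has second derivative $Q$, so
$$\mathrm{JS}(\rho,\sigma)=\frac12\int_0^{1/2}t\,\big(Q(t)+Q(1-t)\big)\,dt.$$
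Let $\mathsf M=\mathsf M_{\rho_{1/2}}$ and $y=2t-1$. By linearity, $\mathsf M_{\rho_t}=\mathsf M^{1/2}(1+y\mathsf T)\mathsf M^{1/2}$ for a self-adjoint $\mathsf T$. Positivity at $t=0,1$ gives $\|\mathsf T\|\le1$, so
$$(1+y\mathsf T)^{-1}+(1-y\mathsf T)^{-1}\le\frac2{1-y^2}.$$
By (7), $Q(t)+Q(1-t)\le Q(1/2)/(2t(1-t))$. Integration gives $\mathrm{JS}(\rho,\sigma)\le\frac{\ln2}4Q(1/2)$. ∎

### B. Channels Shift the Profile

The next lemma is known for a single channel [7, Proposition 2.2; 8, Lemma 2.1]. The argument for families is the same.

**Lemma 2.3.** *If (4) holds, then it holds with $[\,\cdot\,]_\sigma$ in place of $\|\cdot\|_\omega$, for every $s$ and every density $\sigma=\mathcal E_*\sigma$. It also holds after extension by an auxiliary system.*

*Proof.* Each $\Phi_j^*$ fixes $\mathcal N$ pointwise, so it is an $\mathcal N$-bimodule map by the multiplicative domain theorem. Since $\omega$ is faithful, there is $v\in\mathcal N$ with $\operatorname{tr}(\sigma a)=\operatorname{tr}(\omega v^\dagger av)$ for all $a\in\mathcal N$. Taking $a=\mathcal E(X^\dagger X)$ gives $\|X\|_\sigma=\|Xv\|_\omega$.

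Substituting $Y_jv$ in (4) proves the case $s=0$. Taking adjoints proves the case $s=1$, and the other cases are convex combinations. For an auxiliary system, use $\omega$ tensored with the complete mixture. The GNS space is then a tensor product, and tensoring with the identity preserves operator norms. ∎

**Proposition 2.4 (Shift Inequality).** *If $(p_j,\Phi_j)$ contracts variance by $\lambda$, then for every $t\in(0,1)$,*
$$\sum_jp_j\,\delta_{\Phi_j\rho}(t)\ \le\ \delta_\rho(\lambda t).$$

*Proof.* We turn test operators for the outputs in (7) into one test operator for the input. Fix $s$ and $Y_1,\dots,Y_J$, and put
$$X=\sum_jp_j\Phi_j^*(Y_j),\qquad N=\mathcal EX=\sum_jp_j\mathcal EY_j,\qquad Z=X-(1-\lambda)N.$$
The states $\rho$ and $\sigma$ agree on $\mathcal N$. Therefore $[N]_\rho=[N]_\sigma$, and
$$\sum_jp_j\operatorname{tr}(\Phi_j(x)Y_j)=\operatorname{tr}(xX)=\operatorname{tr}(xZ).\tag{8}$$
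The Kadison–Schwarz inequality and convexity give
$$\sum_jp_j[Y_j]_{\Phi_j\rho}^2\ge[X]_\rho^2.\tag{9}$$

The map $\mathcal E$ is an orthogonal projection for $[\,\cdot\,]_\sigma$. Split each $Y_j$ accordingly. Applying Lemma 2.3 to the parts $Y_j-\mathcal EY_j$, and convexity to the parts $\mathcal EY_j$, yields
$$\sum_jp_j[Y_j]_\sigma^2\ge\frac1\lambda[X-N]_\sigma^2+[N]_\sigma^2=\frac1\lambda[Z]_\sigma^2+(1-\lambda)[N]_\rho^2.\tag{10}$$
The equality uses the orthogonal decomposition $Z=(X-N)+\lambda N$. Next, the triangle and Cauchy–Schwarz inequalities give
$$[Z]_\rho^2\le\Big(\frac1t+\frac{1-\lambda}{1-t}\Big)\Big(t[X]_\rho^2+(1-t)(1-\lambda)[N]_\rho^2\Big),\tag{11}$$
where the first factor equals $\frac{1-\lambda t}{t(1-t)}$.

We have $(\Phi_j\rho)_t=(1-t)\sigma+t\Phi_j\rho$. Add $t$ times (9) to $1-t$ times (10), and use (11):
$$\sum_jp_j[Y_j]^2_{(\Phi_j\rho)_t}\ \ge\ \frac{1-t}\lambda[Z]_\sigma^2+\frac{t(1-t)}{1-\lambda t}[Z]_\rho^2\ =\ c\,[Z]_{\rho_{\lambda t}}^2,\qquad c=\frac{1-t}{\lambda(1-\lambda t)}.$$
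Maximizing over the $Y_j$ in (7) and using (8),
$$\sum_jp_j\,q_{(\Phi_j\rho)_t}(\Phi_jx)\le\max_Z\big(2\operatorname{Re}\operatorname{tr}(xZ)-c[Z]_{\rho_{\lambda t}}^2\big)=\frac1c\,q_{\rho_{\lambda t}}(x).$$
Integrate over $s$ and multiply by $t(1-t)$. This proves the claim, since $t(1-t)/c=\lambda t(1-\lambda t)$. ∎

*Proof of (5) and (6).* Let $\bar\delta=\sum_jp_j\delta_{\Phi_j\rho}$, so that $D_1=\int_0^1\bar\delta(t)\,dt/t$. Condition (4) persists when $\lambda$ increases. Proposition 2.4 therefore gives
$$\bar\delta(t)\le\delta_\rho(u)\qquad\text{whenever }\lambda t\le u\le t.\tag{12}$$
Choose $u=\lambda t$ for $t<\theta$ and $u=t$ for $t>\theta$. The values of $u$ between $\lambda\theta$ and $\theta$ remain unused, so
$$D_0-D_1\ \ge\ \int_{\lambda\theta}^\theta\delta_\rho(u)\,\frac{du}u.\tag{13}$$
By Lemma 2.2(a), this is (5).

On the interval in (13) we have $\delta_\rho(u)\ge\bar\delta(\theta)$, again by (12). Hence
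$$D_0-D_1\ge\ln(1/\lambda)\,\sup\bar\delta.$$
Now apply the first inequality of Lemma 2.2(b) to each $\Phi_j\rho\le K\sigma$ and average over $j$. This gives $D_1\le\ell(K)\sup\bar\delta$, and (6) follows. ∎

## III. Families of Conditional Expectations

### A. Averages

If $\mathcal E_j\mathcal E=\mathcal E\mathcal E_j=\mathcal E$, the chain rule [1, Lemma III.1] states that
$$D(\rho\|\sigma)=D(\rho\|\mathcal E_{j*}\rho)+D(\mathcal E_{j*}\rho\|\sigma).\tag{14}$$

*Proof of (3).* If $\lambda=0$, then $\mathcal E_j=\mathcal E$ whenever $p_j>0$, and (3) is an equality. Suppose that $\lambda>0$. Each $\mathcal E_j-\mathcal E$ is a GNS-orthogonal projection. Consider the map
$$T(Y_1,\dots,Y_J)=\sum_jp_j(\mathcal E_j-\mathcal E)Y_j$$
on the direct sum with squared norm $\sum_jp_j\|Y_j\|_\omega^2$. It satisfies $TT^*=\sum_jp_j\mathcal E_j-\mathcal E$, so $(p_j,\mathcal E_{j*})$ contracts variance by $\lambda$. Now combine (14) with (5) at $\theta=1$. ∎

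*Proof of the inequalities in Corollary 1.4.* (a) For small $h>0$, give $\mathcal E_j$ the weight $h\alpha_j$ and give the remaining weight to the identity map. This family contracts variance by $1-hg$. Divide (13) by $h$, use (14), and let $h\to0$:
$$\sum_j\alpha_jD(\rho\|\mathcal E_{j*}\rho)\ge g\,\delta_\rho(\theta)\qquad\text{for all }\theta\in(0,1].$$
Parts (b) and (d) of Lemma 2.2 finish the proof.

(b) The bound $\Phi^u\rho\le C\sigma$ holds at every time $u$. Apply (6) $n$ times to $\Phi^{t/n}$, with $\lambda=e^{-2gt/n}$. This gives the factor $\big(1+\frac{2gt}{n\ell(C)}\big)^{-n}$. Let $n\to\infty$. ∎

One family of examples proves the optimality claims of Theorems 1.1 and 1.3 and Corollary 1.4.

**Example 3.1 (Equality).** Fix $\lambda\in(0,1)$ and integers $n\ge1/\lambda$ and $1\le m<(1-\lambda)n$. Set
$$K=\frac{(1-\lambda)n}m,\qquad C=1+\frac{K-1}\lambda.$$
On $\{0,\dots,n\}$, let $\sigma$ have mass $1/C$ at $0$ and be uniform elsewhere, and let $\mathcal E$ be the $\sigma$-mean. For each $m$-element set $S\subset\{1,\dots,n\}$, the set $S\cup\{0\}$ has mass $1/K$. Let $\mathcal E_S$ be the conditional expectation given the indicator of this set, and choose $S$ uniformly.

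Each $\mathcal E_S-\mathcal E$ is a projection of rank one. Their average has trace one and commutes with permutations of $\{1,\dots,n\}$. The mean-zero functions split into the line spanned by $1_{\{0\}}-1/C$ and a nontrivial irreducible representation of dimension $n-1$. On the line, the eigenvalue is the squared correlation of $1_{\{0\}}$ with $1_{S\cup\{0\}}$, namely $(K-1)/(C-1)=\lambda$. The other eigenvalue is therefore $(1-\lambda)/(n-1)\le\lambda$, so the norm is exactly $\lambda$.

Let $\rho$ be the point mass at $0$. Then $\rho\le C\sigma$ and $\mathcal E_{S*}\rho\le K\sigma$, and
$$D(\rho\|\mathcal E_{S*}\rho)=\ln(C/K)=D(\rho\|\rho_\lambda).$$
Thus (3) is an equality. Since $C<K/\lambda$, we also have
$$\frac{D_1}{D_0}=\frac{\ln K}{\ln C}>\frac{\ln K}{\ln K+\ln(1/\lambda)},$$
which is the last claim of Theorem 1.3.

Finally, take the $\alpha_j$ in Corollary 1.4(a) to be the uniform weights. Then $g=1-\lambda$, and the left side is at most $\ln(1/\lambda)$. With $m=1$ and $n\to\infty$, both entries of the maximum tend to one. Letting $\lambda\to1$ proves their optimality.

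### B. Two Subalgebras at a Wide Angle

For densities $\rho,\eta$ and $\gamma>0$, define
$$e_\gamma(\rho\|\eta)=\max_{0\le T\le1}\operatorname{tr}\big(T(\rho-\gamma\eta)\big)-(1-\gamma)_+.$$
This quantity is non-negative and does not increase under channels. It is non-increasing in $\gamma$ on $[1,\infty)$. The maximum is attained by $\{\rho>\gamma\eta\}$, the positive spectral projection of $\rho-\gamma\eta$. We use two known formulas.

**Lemma 3.2 (Frenkel [15], in the form of [16]; Cheng and Liu [17, Theorem B.1]).** *For positive definite densities $\rho$ and $\eta$,*
$$D(\rho\|\eta)=\int_0^\infty e_\gamma(\rho\|\eta)\,\frac{d\gamma}\gamma,\tag{15}$$
$$\int_0^\infty\{\rho>\gamma\eta\}\,d\gamma=\int_0^\infty(\eta+r)^{-1}\rho\,(\eta+r)^{-1}dr.\tag{16}$$

Splitting (15) by threshold is also a tool in [8]. Here there are three ranges. The order bound controls large thresholds, and (6) controls small ones. In between, we modify the tests of the first algebra by a projection from the second.

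*Proof of Theorem 1.5.* Both hypotheses survive extension by an auxiliary system, so we absorb that system into the algebras. We may assume that $\epsilon^{1/3}\le1/12$. Let $\mathcal N_j$ be the range of $\mathcal E_j$, and write
$$\tau_j=\mathcal E_j\rho,\qquad\tau=\mathcal E_1\mathcal E_2\rho\le K\sigma,\qquad e_\gamma=e_\gamma(\tau_1\|\sigma),\qquad P_\gamma=\{\tau_1>\gamma\sigma\}\in\mathcal N_1.$$
Let $D_0=D(\rho\|\sigma)$. Data processing gives $\int_0^\infty e_\gamma\,d\gamma/\gamma\le D_0$. By (14) and (15), the quantity to be bounded is
$$D_0-D(\rho\|\tau_1)-D(\rho\|\tau_2)=\int_0^\infty\Delta_\gamma\,\frac{d\gamma}\gamma,\qquad\Delta_\gamma=e_\gamma-e_\gamma(\rho\|\tau_2).$$
Put $L=\ln(1/\lambda)$, and define $M$ by
$$\ln M=\epsilon^{2/3}L=\epsilon^{-1/3}\ell(K).$$
Then $2<M\le\lambda^{-1/2}$ and $1/L\le\epsilon/2$.

*Step 1: $\gamma\ge M$.* Applying $\mathcal E_1$ and then $\tau\le K\sigma$ gives $e_\gamma(\rho\|\tau_2)\ge e_\gamma(\tau_1\|\tau)\ge e_{K\gamma}$. Also $e_M\ln M\le D_0$ by monotonicity. Therefore
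$$\int_M^\infty\Delta_\gamma\frac{d\gamma}\gamma\le\int_M^{KM}e_\gamma\frac{d\gamma}\gamma\le\frac{\ln K}{\ln M}D_0\le\epsilon^{1/3}D_0.\tag{17}$$

*Step 2: $\gamma\le2$.* Apply $\mathcal E_1$ and test $e_\gamma(\tau_1\|\tau)$ with $P_\gamma$. This gives $\Delta_\gamma\le\gamma\operatorname{tr}(P_\gamma(\tau-\sigma))$. Write $\gamma=1+u$ and $w_u=u\operatorname{tr}(P_\gamma\sigma)+(-u)_+$. For any density $\eta$ and $a\in(0,1]$, the test $P_\gamma$ shows that
$$e_{1+au}(\eta\|\sigma)\ge\operatorname{tr}(P_\gamma(\eta-\sigma))-aw_u.$$
Equality holds for $\eta=\tau_1$ and $a=1$. Taking $\eta=\tau_1$ and $a=1/2$ therefore gives $e_{1+u/2}\ge e_{1+u}+w_u/2\ge w_u/2$. Taking $\eta=\tau$ now gives
$$\operatorname{tr}(P_\gamma(\tau-\sigma))\le2a\,e_{1+u/2}+e_{1+au}(\tau\|\sigma).$$
By (15),
$$\int_{-1}^1e_{1+u/2}\,du\le3D_0,\qquad\int_{-1}^1e_{1+au}(\tau\|\sigma)\,du\le\frac2aD(\tau\|\sigma).$$
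Inequality (6), applied to the channel $\mathcal E_1\mathcal E_2$, gives $D(\tau\|\sigma)\le\epsilon D_0$. Choosing $a=\epsilon^{1/2}$ yields
$$\int_0^2\Delta_\gamma\frac{d\gamma}\gamma\le8\epsilon^{1/2}D_0.\tag{18}$$

*Step 3: a cutoff for the middle range.* Set
$$W=\int_2^MP_\gamma\,d\gamma\in\mathcal N_1,\qquad N=\mathcal EW,\qquad G=\mathcal E_2W-N\in\mathcal N_2.$$
Apply $\mathcal E$ to (16) for the pair $(\tau_1,\sigma)$. Since $\sigma\in\mathcal N$ and $\mathcal E\tau_1=\sigma$, the result is the identity. Thus $0\le N\le1$ and $G\ge-1$.

For $\gamma\ge2$ we have $\operatorname{tr}(\rho P_\gamma)=\operatorname{tr}(\tau_1P_\gamma)\ge\gamma\operatorname{tr}(\sigma P_\gamma)$. Testing with $P_\gamma$ then gives $e_{\gamma/2}\ge\frac12\operatorname{tr}(\rho P_\gamma)$. Consequently,
$$\operatorname{tr}(\rho N)=\operatorname{tr}(\sigma W)\le\int_2^M\operatorname{tr}(\rho P_\gamma)\frac{d\gamma}\gamma\le2D_0.\tag{19}$$
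Moreover, $\operatorname{tr}(\sigma G)=0$ and $G\sigma^{1/2}=(\mathcal E_2\mathcal E_1-\mathcal E)(W\sigma^{1/2})$. The spectral hypothesis and $0\le W\le M$ imply that
$$\operatorname{tr}(\sigma G^2)\le\lambda\operatorname{tr}(\sigma W^2)\le2\lambda MD_0\le2\lambda^{1/2}D_0.\tag{20}$$

Let $b=L/2$, so that $e^b=\lambda^{-1/2}$. Measure $G$, and apply data processing and the classical Gibbs variational inequality. For any real function $h$, this gives
$$b\operatorname{tr}(\rho\,h(G))\le D_0+\operatorname{tr}\big(\sigma(e^{bh(G)}-1)\big).$$
For $h(y)=1_{\{y>1\}}$ we have $e^{bh(y)}-1\le e^by^2$. For $h(y)=\min(y,1)$ we have $e^{bh(y)}-1\le by+e^by^2$ on $[-1,\infty)$. Let $F$ be the spectral projection of $G$ for $[-1,1]$, which lies in $\mathcal N_2$. By (20),
$$p:=\operatorname{tr}(\rho(1-F))\le\frac{6D_0}L,\qquad\operatorname{tr}(\rho FG)+p=\operatorname{tr}(\rho\min(G,1))\le\frac{6D_0}L.\tag{21}$$

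*Step 4: $2\le\gamma\le M$.* For $0\le T\le1$, expand
$$FTF-T=-(1-F)T-T(1-F)+(1-F)T(1-F).$$
The Cauchy–Schwarz inequality gives
$$-2\sqrt{p\operatorname{tr}(\rho T)}\le\operatorname{tr}\big(\rho(FTF-T)\big)\le2\sqrt{p\operatorname{tr}(\rho T)}+p.\tag{22}$$
Testing $e_\gamma(\rho\|\tau_2)$ with $FP_\gamma F$ shows that
$$\Delta_\gamma\le\operatorname{tr}\big(\rho(P_\gamma-FP_\gamma F)\big)+\gamma\big(\operatorname{tr}(\tau_2FP_\gamma F)-\operatorname{tr}(\sigma P_\gamma)\big).$$
Integrate against $d\gamma/\gamma$ over $[2,M]$. By (22), Cauchy–Schwarz in $\gamma$, (19) and (21), the first term contributes at most
$$2\sqrt{2pD_0\ln M}\le\sqrt{48}\,\epsilon^{1/3}D_0\le7\epsilon^{1/3}D_0.$$
Because $F\in\mathcal N_2$, the second term contributes exactly
$$\operatorname{tr}\big(\rho F(G+N)F\big)-\operatorname{tr}(\rho N)=\operatorname{tr}(\rho FG)+\operatorname{tr}\big(\rho(FNF-N)\big).$$
By (22) with $T=N$, followed by (19) and (21), this is at most
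$$\Big(\frac6L+\sqrt{\frac{48}L}\Big)D_0\le(3\epsilon+5\epsilon^{1/2})D_0.$$

Adding these two contributions to (17) and (18) gives $(8\epsilon^{1/3}+13\epsilon^{1/2}+3\epsilon)D_0$. This is at most $12\epsilon^{1/3}D_0$ when $\epsilon^{1/3}\le1/12$. ∎

**Example 3.3 (Necessity of Small $\epsilon$).** Let $K,n\ge2$ be integers and $a=1/(2Kn)$. In a uniform finite probability space, take two events of probability $a$ whose intersection has probability $Ka^2$. Let $\mathcal E_1,\mathcal E_2$ be the conditional expectations given their indicators.

Each joint outcome has at most $K$ times the product of its marginal probabilities, so $\mathcal E_1\mathcal E_2\le_{cp}K\mathcal E$. The norm $\|\mathcal E_1\mathcal E_2-\mathcal E\|$ is the correlation $(K-1)a/(1-a)\le1/n$, so we may take $\lambda=1/n^2$. For $\rho$ uniform on the intersection,
$$\frac{D(\rho\|\mathcal E_1\rho)+D(\rho\|\mathcal E_2\rho)}{D(\rho\|\mathcal E\rho)}=\frac{2\ln(1/(Ka))}{\ln(1/(Ka^2))}=1-\frac{\ln K}{\ln(4K)+\ln(1/\lambda)}.$$
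This tends to one only if $\ell(K)/\ln(1/\lambda)\to0$. Real $K\ge2$ and arbitrary $\lambda\in(0,1)$ are covered by rounding $K$ down and $\lambda^{-1/2}$ up.

## IV. Applications

### A. Uncertainty Relations

Let $\mathcal E_j$ dephase $A$ in the $j$th basis, and let $\mathcal E$ replace $A$ by the complete mixture. Then
$$D(\rho\|\mathcal E_j\rho)=H(X_j|B)-H(A|B),\qquad D(\rho\|\mathcal E\rho)=\ln d-H(A|B).$$
For two bases with overlaps $U_{ik}=\langle e_i|f_k\rangle$,
$$\mathcal E_1\mathcal E_2(X)=\sum_{i,k}|U_{ik}|^2\,\langle f_k|X|f_k\rangle\,|e_i\rangle\langle e_i|.$$
The map $\mathcal E$ has the same form with $1/d$ in place of $|U_{ik}|^2$. Hence $\mathcal E_1\mathcal E_2\le_{cp}K\mathcal E$ with $K=d\max_{i,k}|U_{ik}|^2$. Also $\|\mathcal E_1\mathcal E_2-\mathcal E\|=\|V\|$, where $V_{ik}=|U_{ik}|^2-1/d$.

The usual uncertainty relation with memory [18] has additive error $\ln K$. It gives no information when $D(\rho\|\mathcal E\rho)\le\ln K$, a range that the multiplicative relation covers.

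*Proof of Corollary 1.6.* For Haar random $U$ we have $\Pr(|U_{ik}|^2>t)=(1-t)_+^{d-1}$. A union bound gives $K\le6\ln d$ with probability at least $1-1/d$.

Let $u_i$ and $v_i$ be the rows of $U$ and $V$. Then $\|V\|^4\le\sum_{i,k}\langle v_i,v_k\rangle^2$. We bound the mean of this sum using $\mathbb E|U_{ik}|^{2m}=\binom{d+m-1}m^{-1}$.

For the diagonal terms, Cauchy–Schwarz gives
$$|v_i|^4\le\Big(\sum_k|U_{ik}|^4\Big)^2\le\sum_k|U_{ik}|^6.$$
These terms have total mean at most $6/d$.

For $k\ne i$, condition on $u_i$, so that $u_k$ is uniform on the unit sphere of $u_i^\perp$. Then $\langle v_i,v_k\rangle=\langle u_k,Tu_k\rangle$, where $T$ is the compression of $\operatorname{diag}(v_i)$ to $u_i^\perp$. We have $\operatorname{tr}T=-|v_i|^2$ and $\operatorname{tr}T^2\le|v_i|^2\le1$. The conditional second moment is therefore
$$\frac{(\operatorname{tr}T)^2+\operatorname{tr}T^2}{d(d-1)}\le\frac{2|v_i|^2}{d(d-1)}.$$
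Since $\mathbb E|v_i|^2=\frac2{d+1}-\frac1d\le\frac1d$, the off-diagonal terms have total mean at most $2/d$.

Thus $\mathbb E\|V\|^4\le8/d$. By Markov's inequality, $\|V\|^2\le d^{-1/4}$ with probability at least $1-8/\sqrt d$. So, except with probability $9/\sqrt d$, Theorem 1.5 applies to a given pair of bases with $\epsilon=\epsilon_d$. Summing over the $J$ pairs $(j,j+1)$, with indices modulo $J$, counts each basis twice and proves the inequality.

For the last claim, take $\rho$ maximally entangled. Then $D(\rho\|\mathcal E_j\rho)=\ln d$ in every basis, while $D(\rho\|\mathcal E\rho)=2\ln d$. ∎

### B. Graphs and Expanders

Consider a connected graph on $n$ vertices whose combinatorial Laplacian has spectral gap $\mu$. We act on matrix-valued functions of the vertex, which is the partially diagonal setting of [1]. Let $\mathcal E_{uv}$ average the values at the two ends of the edge $uv$, and let $\mathcal E$ average over all vertices.

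The sum $\sum_{uv}(\mathrm{id}-\mathcal E_{uv})$ is half the Laplacian, and $\rho\le n\mathcal E\rho$. Corollary 1.4(a) gives
$$\sum_{uv}D(\rho\|\mathcal E_{uv}\rho)\ge\frac{\mu}{2\ell(n)}\,D(\rho\|\mathcal E\rho).$$

The other half of that corollary does not involve $n$. Assign a density $\eta_v$ to each vertex, with mean $\bar\eta$, and let $\rho=\frac1n\sum_v|v\rangle\langle v|\otimes\eta_v$. Then
$$D(\rho\|\mathcal E_{uv}\rho)=\frac2n\mathrm{JS}(\eta_u,\eta_v),\qquad\mathrm{JS}(\rho,\mathcal E\rho)=\frac1n\sum_v\mathrm{JS}(\eta_v,\bar\eta).$$
We obtain a Poincaré inequality for the quantum Jensen–Shannon divergence, uniform in the matrix size:
$$\sum_{uv}\mathrm{JS}(\eta_u,\eta_v)\ \ge\ \frac\mu{4\ln2}\sum_v\mathrm{JS}(\eta_v,\bar\eta).$$

For expanders, the sharp form of (5) determines the leading constant. Let $\kappa(\Phi)$ be the infimum of $1-D(\Phi\rho\|\sigma)/D(\rho\|\sigma)$ over all auxiliary systems and densities $\rho\ne\sigma$. Here $\mathcal E$ replaces the system on which $\Phi$ acts by the complete mixture.

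**Corollary 4.1 (Expanders).** *Let $\Phi$ be either one step of simple random walk on a simple $r$-regular graph with $n$ vertices, or a unital channel on $d\times d$ matrices with $r\le d^2$ Kraus operators, where $n,d\ge2$. Set $C=n$ or $C=d^2$, respectively. If $\|\Phi^*-\mathcal E\|^2\le b/r$ with $1\le b\le r$, then*
$$\frac{\ln r-\ln b-2}{\ln C}\ \le\ \kappa(\Phi)\ \le\ \frac{\ln r}{\ln C}.$$

*Proof.* In both cases $\rho\le C\sigma$ for every joint density, and $\lambda=b/r\ge1/C$. The lower bound follows from (5) at $\theta=1$ and Lemma 2.2(c).

For the upper bound, take a point mass or a maximally entangled state, respectively. Its relative entropy to $\sigma$ is $\ln C$. The output has rank at most $r$, so the loss is at most $\ln r$. ∎

Non-bipartite Ramanujan graphs of degree at least four satisfy the hypothesis with $b=4$. For bounded $b$ and $r\to\infty$, the two bounds are asymptotically equal.

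## V. Conclusions and Outlook

For averages of conditional expectations, the second eigenvalue can take the place of the convex weight in (1). The logarithm of the index enters only when the area under the profile is compared with its height.

The method of [1] also allows ordered products, for which we have not proved an exact counterpart of (3). With $\zeta=\|\mathcal E_1\mathcal E_2-\mathcal E\|$, it would read
$$D(\rho\|\mathcal E_{1*}\rho)+D(\rho\|\mathcal E_{2*}\rho)\ \ge\ D\big(\rho\,\|\,(1-\zeta)\mathcal E_*\rho+\zeta\rho\big).$$
We leave this as an open question.

Theorem 1.5 is proved only for trace-preserving expectations, and we do not know whether its exponent $1/3$ is optimal. Example 3.3 shows that the exponent cannot exceed one. Correspondingly, Corollary 1.6 identifies the limit $J/2$ but does not determine the rate of convergence.
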